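# ON THE POSTERIOR PATH-LENGTH AND LAST-ITERATE GENERALIZATION OF GROUP RELATIVE POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of Group Relative Policy Optimization (GRPO) measures the complexity of a $K$-iteration run by its *posterior path-length* $L=\sum_k \mathrm{KL}(Q_k\|Q_{k-1})$. We ask what this number certifies about the posterior that is finally deployed, and we give matching upper and lower bounds. With $M$ groups of rollouts and $K\ge2$, the worst-case generalization gap is of order $M^{-1/2}+L/\psi_{K-1}(M)$, where $\psi_j$ is the $j$-fold iterate of $\ln(1+x)$. Each further iteration therefore takes one more logarithm of the sample size. This follows from a formula, valid up to universal constants for every $K$, for the shortest $K$-step path between two distributions. Log-concavity removes the collapse. From a Gaussian prior, every path of log-concave posteriors satisfies $\mathrm{KL}(Q_K\|Q_0)\le Ce^{2\sqrt{2KL}}$ in every dimension. The gap is then $O(e^{\sqrt{2KL}}/\sqrt M)$, which is optimal for $L\le\frac12$, including the constant in the exponent. One GRPO instance with fresh rollouts in every iteration attains both rates.

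## 1 INTRODUCTION

Large language models are often post-trained with GRPO (Shao et al., 2024), which alternates between sampling groups of responses and making a small policy update. It is natural to hope that a run made of small updates cannot overfit.

The paper *On Computation and Generalization of Group Relative Policy Optimization* (Anonymous, n.d.) gives this hope a PAC-Bayes form. It takes each posterior as the next prior, and its Theorem 8 involves the sum of the consecutive divergences divided by the pooled sample size. That theorem concerns an average over iterations, in which each posterior is scored on its own batch. The deployed model, however, is the last one, and it has been shaped by every batch. This leaves a question: *how much can the final posterior overfit the pooled rollouts, given only that its path was short?*

**Notation.** A run has $K$ outer iterations and uses $M$ groups of $G$ trajectories in total. The prior is $\Pi=Q_0$ and the posteriors are $Q_1,\dots,Q_K$. We write
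$$L=\sum_{k=1}^K\mathrm{KL}(Q_k\|Q_{k-1}),\qquad \ell_k=\sqrt{2\,\mathrm{KL}(Q_k\|Q_{k-1})},\qquad \Lambda=\sum_{k=1}^K\ell_k\le\sqrt{2KL}.$$
Let $\psi(x)=\ln(1+x)$, and let $\psi_j$ be its $j$-fold composition, with $\psi_0(x)=x$. Put $\log^*M=\min\{j:\psi_j(M)\le1\}$. The positive constants $c,C$ are universal and may change between lines.

**Our contributions.**

- **The cost of a $K$-step path.** The least path-length between two distributions is equivalent to one explicit integral of their density ratio, uniformly in $K$ (Theorem 1).
- **An iterated-logarithm generalization bound.** For $K\ge2$, the final posterior has gap $O(M^{-1/2}+L/\psi_{K-1}(M))$ (Theorem 2).
- **A growth law for log-concave posteriors.** From a Gaussian prior, $\mathrm{KL}(Q_K\|Q_0)\le Ce^{2\Lambda}$, with no dependence on dimension and no smoothness assumption (Theorem 3).
- **Matching lower bounds.** Both rates are attained by the GRPO surrogate itself (Theorem 4).

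**Road-map.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives the upper bounds and then the lower bounds. The Appendix contains all proofs.

## 2 Related Works

### 2.1 Sequential PAC-Bayes Analysis

Sums of divergences to data-dependent priors appear in online PAC-Bayes learning (Haddouche & Guedj, 2022) and, for GRPO, in Anonymous (n.d.). Both score each posterior on its own round. Bounds for one posterior on pooled sequential data use its direct divergence from a fixed prior (Chugg et al., 2023; Haddouche & Sakhi, 2025). Recursive PAC-Bayes (Wu et al., 2024) certifies the last posterior, but it also uses empirical excess losses between successive posteriors. Chain-rule bounds for noisy algorithms (Negrea et al., 2019) sum divergences between transition kernels, which is a different quantity. To our knowledge, the best last-iterate bound in terms of $(M,K,L)$ has not been studied.

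### 2.2 Sums of Relative Entropies

Minimizing a sum of consecutive divergences is also the problem of minimal dissipation in step equilibration (Nulton et al., 1985). For fixed endpoints and $K\to\infty$, the minimum behaves like the squared Fisher–Rao distance divided by $2K$. Reeb & Wolf (2014) give finite-$K$ estimates that involve the endpoint divergences or the number of states, and Ansbacher et al. (2026) study the optimal finite protocols. Overfitting involves density ratios as large as $2^M$, so we need an estimate that is uniform in both $K$ and the endpoints. Our first lower bound places a little mass on an extreme set, a device used for a single KL penalty by Kwa et al. (2024).

### 2.3 Relative Entropy of Log-Concave Measures

Zhang et al. (2023) prove a dimension-free relaxed triangle inequality for three Gaussians, and Xiao et al. (2026) find its exact form. For isotropic log-concave measures, Meckes & Meckes (2014) bound the divergence from a Gaussian by total variation, with factors that grow with dimension. Theorem 3 is dimension-free, covers all log-concave posteriors and any number of steps, and has the optimal exponent. It uses the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture by Bizeul et al. (2026), which builds on a criterion of Song and Zhang. Our Lemma 2 adapts the idea behind Berwald's (1947) inequality for concave functions to a log-likelihood ratio, which need not be concave.

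## 3 Preliminaries

### 3.1 The GRPO Surrogate and Training Loop

In iteration $k$ the learner chooses $\theta_{\rm old}$ from the past, samples a fresh batch of groups from $\pi_{\theta_{\rm old}}$, and forms $Q_k$. Batch sizes are fixed in advance and may differ. Number all groups $g=1,\dots,M$ in order of collection. With centred advantages $A_{g,i}=R_{g,i}-\bar R_g$ and importance ratios $r_{g,i,t}(\theta)$, group $g$ contributes
$$\widehat J_g(\theta)=\frac1G\sum_{i=1}^G\sum_t\min\Big(r_{g,i,t}(\theta)A_{g,i},\ \mathrm{clip}\big(r_{g,i,t}(\theta),1-\varepsilon,1+\varepsilon\big)A_{g,i}\Big).$$
Let $\widetilde J_g(\theta)$ be its expectation given the past. The penalty toward the reference policy is the same in the empirical and population objectives, so we omit it.

### 3.2 The Last-Iterate Gap

Define
$$\Delta(\theta)=\frac1M\sum_{g=1}^M\big(\widehat J_g(\theta)-\widetilde J_g(\theta)\big),\qquad \mathrm{Gap}=\mathbb E_{\theta\sim Q_K}|\Delta(\theta)|.$$

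**Assumption 1 (Bounded group surrogate).** $|\widehat J_g(\theta)-\widetilde J_g(\theta)|\le1$ for all $g$ and $\theta$.

Any other finite bound can be handled by rescaling. The Azuma–Hoeffding inequality gives, for each $\theta$,
$$|\Delta(\theta)|\le1,\qquad \mathbb P\big(|\Delta(\theta)|\ge t\big)\le2e^{-Mt^2/2}.\tag{1}$$
Our upper bounds use only (1). They therefore cover Markov-dependent data whenever (1) holds with an effective sample size in place of $M$. They also allow every $Q_k$ with $k\ge1$ to depend on all the data, as in multi-epoch training.

## 4 Last-Iterate Generalization of GRPO

### 4.1 Path-Length PAC-Bayes Upper Bound

#### 4.1.1 The Cost of a $K$-Step Path

Let $\mathcal L_K(Q\|\Pi)$ be the infimum of $L$ over all paths with $Q_0=\Pi$ and $Q_K=Q$.

**Theorem 1 (Shortest paths).** For every $K\ge1$ and all probability measures $Q\ll\Pi$, with $z=dQ/d\Pi$,
$$c\,F_K\le\mathcal L_K(Q\|\Pi)\le C\,F_K,\qquad\text{where}\quad F_K=\int(\sqrt z-1)^2\,\psi_K\big(\max(z,1)\big)\,d\Pi .$$

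The proof is in Appendix A. For $K=1$ this is the familiar comparison of KL with a log-weighted Hellinger distance. For bounded $z$ and large $K$ it gives the order $1/K$ known from step equilibration.

The iterated logarithm has a simple source. A set of prior mass $e^{-M}$ can be given mass $1/M$ at cost at most one. It can then be given mass $1/\ln M$ at cost at most one, and so on.

#### 4.1.2 The Iterated-Logarithm Bound

**Theorem 2 (Arbitrary posteriors).** Fix a prior $\Pi$ and $\delta\in(0,1)$. Under Assumption 1, with probability at least $1-\delta$, simultaneously for all paths from $\Pi$ with any number $K\ge2$ of steps,
$$\mathrm{Gap}\le C\sqrt{\frac{\ln(3/\delta)}M}+\frac{C\,L}{\psi_{K-1}(M)}.$$

The proof is in Appendix B. For one step, the classical complexity term is $\sqrt{L/M}$ (McAllester, 1999). It becomes $L/\ln M$ for two steps and $L/\ln\ln M$ for three. With $M=10^9$, the denominators for $K=2,3,4,5$ are about $20.7$, $3.1$, $1.4$ and $0.9$. Theorem 4 shows that this loss is unavoidable.

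### 4.2 Log-Concave Posteriors

Call a distribution on $\mathbb R^d$ *log-concave* if it has a density $e^{-V}$ with $V:\mathbb R^d\to(-\infty,\infty]$ convex. Examples include Gaussians with learned covariance, their restrictions to convex sets, and Gibbs posteriors for convex losses under a Gaussian prior.

**Theorem 3 (Exponential growth law).** Let $Q_0$ be a nondegenerate Gaussian on $\mathbb R^d$, and let $Q_1,\dots,Q_K$ be log-concave. Then
$$\mathrm{KL}(Q_K\|Q_0)\le C\,e^{2\Lambda}\le C\,e^{2\sqrt{2KL}}.$$

The proof, in Appendix C, has three parts:

1. The entropy of each one-dimensional marginal grows by at most $\ell_k$ per step. By the KLS theorem, Poincaré constants then grow at most like $e^{2\Lambda}$.
2. Up to an error controlled by the Poincaré constant, the log-likelihood ratio $\ln(dQ_k/dQ_0)$ is no more spread out than an exponential variable with the same mean.
3. Apart from that error, the divergence grows at exponential rate at most $1.8$. Since $1.8<2$, the Poincaré constants determine the final exponent.

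If the KLS theorem is replaced by the earlier bound of Klartag (2023), the same proof gives Theorem 3 with an extra factor $\ln(2d)$.

**Corollary 1 (Log-concave GRPO bound).** Fix a nondegenerate Gaussian prior. Under Assumption 1, with probability at least $1-\delta$, simultaneously for all log-concave paths,
$$\mathrm{Gap}\le C\,\frac{e^{\sqrt{2KL}}+\sqrt{\ln(3/\delta)}}{\sqrt M}.$$

### 4.3 Minimax Lower Bounds

**Theorem 4 (Both rates are attained).** Fix $\varepsilon\in(0,1]$, integers $M\ge K\ge2$, and any positive batch sizes with sum $M$. Fix $1\le j<K$, and let $\alpha$ be the fraction of groups in the first $j$ batches. There is a GRPO instance with $G=2$ and a standard Gaussian prior that satisfies Assumption 1 and has the following properties.

**(a)** For every $L>0$, some learner has path-length at most $L$ almost surely and
$$\mathbb E\,\mathrm{Gap}\ge c\,\varepsilon\alpha\,\min\Big\{1,\ \frac1{\sqrt M}+\frac L{\psi_{K-j}(M)}\Big\}.$$

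**(b)** For every $0<L\le\frac12$, some learner with log-concave posteriors has path-length at most $L$ almost surely and
$$\mathbb E\,\mathrm{Gap}\ge c\,\varepsilon\alpha\,\min\Big\{1,\ \frac{e^{\sqrt{2(K-j+1)L}}}{\sqrt M}\Big\}.$$

In both cases $Q_k$ depends only on the first $k$ batches, and $\theta_{\rm old}$ in iteration $k$ is the mean of $Q_{k-1}$.

The proof is in Appendix D, which also shows that Theorem 3 is sharp up to the constant $C$ once $\Lambda$ exceeds a universal constant.

Take $j=1$ and a first batch holding a constant fraction of the data. For fixed $\varepsilon$, the two lower bounds then match Theorem 2 and Corollary 1, capped by the trivial bound $\mathrm{Gap}\le1$. With equal batches, part (a) loses a factor $K$, so it remains sharp in $M$ and $L$ for each fixed $K$. Part (b) then loses only a factor of order $2+\sqrt{2KL}$, on taking $j=\lceil K/(2+\sqrt{2KL})\rceil$.

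Table 1 summarizes the worst case over batch schedules, for $K\ge2$ and $L\le\frac12$.

*Table 1: What a path-length budget $L$ certifies.*

| Posteriors | Order of the worst-case gap, capped at 1 | Iterations needed for a constant gap |
|---|---|---|
| Arbitrary | $M^{-1/2}+L/\psi_{K-1}(M)$ | $\log^*M+O(1/L)$ |
| Log-concave, Gaussian prior | $e^{\sqrt{2KL}}/\sqrt M$ | $(\ln M+O(1))^2/(8L)$ |

## 5 Conclusion

We determined what the posterior path-length says about the last iterate of GRPO. For arbitrary posteriors, a fixed budget stops being informative after about $\log^*M$ iterations. For log-concave posteriors it lasts for order $\ln^2M$ iterations, in any dimension.

These results do not contradict bounds that score each posterior on its own batch. Our lower bounds use designed update rules, so they limit what a certificate can promise and do not show that AdamW follows such paths. We have not optimized the multiplicative constants, and we prove sharpness of the log-concave rate only for $L\le\frac12$.

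## References

Anonymous. On computation and generalization of group relative policy optimization. Manuscript under double-blind review, n.d.

B. Ansbacher, H. Hartle, A. Yadav, J. Korbel, and D. H. Wolpert. Finite relaxation protocols with minimal dissipation. arXiv:2608.25207, 2026.

L. Berwald. Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen. *Acta Math.*, 79, 1947.

P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

B. Chugg, H. Wang, and A. Ramdas. A unified recipe for deriving (time-uniform) PAC-Bayes bounds. *JMLR*, 2023.

D. Cordero-Erausquin, R. J. McCann, and M. Schmuckenschläger. A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Invent. Math.*, 146, 2001.

M. Fradelizi, M. Madiman, and L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.

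M. Haddouche and B. Guedj. Online PAC-Bayes learning. *NeurIPS*, 2022.

M. Haddouche and O. Sakhi. Sequential off-policy learning with logarithmic smoothing. arXiv:2506.10664, 2025.

B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

T. Kwa, D. Thomas, and A. Garriga-Alonso. Catastrophic Goodhart: regularizing RLHF with KL divergence does not mitigate heavy-tailed reward misspecification. *NeurIPS*, 2024.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

D. McAllester. PAC-Bayesian model averaging. *COLT*, 1999.

R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128, 1997.

E. Meckes and M. Meckes. On the equivalence of modes of convergence for log-concave measures. *Geometric Aspects of Functional Analysis*, 2014.

J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, and D. M. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. *NeurIPS*, 2019.

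J. Nulton, P. Salamon, B. Andresen, and Q. Anmin. Quasistatic processes as step equilibrations. *J. Chem. Phys.*, 83, 1985.

R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 24, 2018.

D. Reeb and M. M. Wolf. An improved Landauer principle with finite-size corrections. *New J. Phys.*, 16, 2014.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

Y.-S. Wu, Y. Zhang, B.-E. Chérief-Abdellatif, and Y. Seldin. Recursive PAC-Bayes: A frequentist approach to sequential prior updates with no information loss. *NeurIPS*, 2024.

S. Xiao, Y. Zhang, C. Liu, Y. Ding, K. Li, and K. Li. Relaxed triangle inequality for Kullback–Leibler divergence between multivariate Gaussian distributions. arXiv:2602.02577, 2026.

Y. Zhang et al. On the properties of Kullback–Leibler divergence between multivariate Gaussian distributions. *NeurIPS*, 2023.

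# Appendix

## A Proof of Theorem 1

### A.1 Elementary Estimates

Each $\psi_j$ is increasing and concave, and vanishes at $0$. The inequalities $\frac{2x}{2+x}\le\ln(1+x)\le\frac x{\sqrt{1+x}}$ give
$$\frac1{\psi(x)}\le\frac1x+\frac12\quad(x>0),\qquad \frac1{\psi(x)}\ge\frac1x+\frac13\quad(0<x\le3),\qquad \psi(x)\le\frac x2\quad(x\ge3).\tag{2}$$
We also need, for $K\ge1$,
$$\psi_K(1)\ge\frac2{K+2},\qquad \psi_K\big((K+2)^2\big)\le\frac CK,\qquad \psi_K(\sqrt x)\ge\tfrac12\psi_K(x).\tag{3}$$
The first follows by iterating (2). For the second, at most $2\log_2(K+2)$ applications of $\psi$ bring $(K+2)^2$ down to $3$ or less, and $i$ further applications bring it below $3/i$. The third follows from $(1+\sqrt x)^2\ge1+x$ and concavity of $\psi_{K-1}$.

Let $D(a,b)=a\ln(a/b)-a+b$ for $a,b\ge0$. We use three standard facts:

- $D(a,b)\ge(\sqrt a-\sqrt b)^2$.
- $D(a,b)\le(a-b)^2/b\le9(\sqrt a-\sqrt b)^2$ when $b>0$ and $a\le4b$.
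- $D(a,b)\ge\lambda a-(e^\lambda-1)b$ for all real $\lambda$, with equality when $a=e^\lambda b$.

Consider nonnegative numbers $u_0=1,u_1,\dots,u_K=z$ and any $x\ge0$. Apply the third fact at step $k$ with $\lambda=\psi_k(x)$, so that $e^\lambda-1=\psi_{k-1}(x)$. The sum telescopes to
$$\sum_{k=1}^KD(u_k,u_{k-1})\ge z\,\psi_K(x)-x,\tag{4}$$
with equality when $u_k=e^{\psi_k(x)}u_{k-1}$ for every $k$. We call the left side the *cost* of the sequence.

### A.2 Lower Bound

A path of finite length has densities $u_k=dQ_k/d\Pi$, and $L$ is the $\Pi$-integral of the cost. We bound the cost pointwise.

If $z<(K+2)^2$, the first fact and Cauchy–Schwarz show that the cost is at least $(\sqrt z-1)^2/K$. By (3), this is at least $c(\sqrt z-1)^2\psi_K(\max(z,1))$.

If $z\ge(K+2)^2$, then $\sqrt z\,\psi_K(\sqrt z)\ge(K+2)\psi_K(1)\ge2$. Taking $x=\sqrt z$ in (4), the cost is at least
$$\tfrac12z\,\psi_K(\sqrt z)\ge\tfrac14(\sqrt z-1)^2\psi_K(z).$$
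Integrating gives $L\ge cF_K$.

### A.3 Upper Bound

Write $F=F_K$. We may assume $0<F<\infty$. Let $B=\{z>4\}$. Since $z\le4(\sqrt z-1)^2$ on $B$,
$$\int_B\psi_K(z)\,dQ\le4F.\tag{5}$$

**Step 1: an unnormalized path.** On $B$, let $x=x(z)>0$ be the unique solution of $\sum_{k=1}^K\psi_k(x)=\ln z$. Then $x\le z$. Set $u_k=\exp\sum_{i=1}^k\psi_i(x)$. Equality holds in (4), so the cost is at most $z\psi_K(z)$. By (5), its integral over $B$ is at most $4F$.

On $B^c$, fix an integer $1\le m\le K$, to be chosen below. Keep $u_k=1$ for $k\le K-m$, and let $\sqrt{u_k}$ move linearly to $\sqrt z$ over the last $m$ steps. Then $u_k\le4u_{k-1}$, so the cost is at most $9(\sqrt z-1)^2/m$.

**Step 2: choosing $m$.** Let $Z_k=\int u_k\,d\Pi\le2$. We choose $m$ so that the total cost is at most $CF$ and every $Z_k\ge c$.

If $Q(B)\le\frac12$, take $m=K$. The cost on $B^c$ is at most $CF$ by the first inequality in (3). Also $u_k\ge\min(1,z)\ge z/4$ on $B^c$, so $Z_k\ge\frac18$.

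If $Q(B)>\frac12$, put $a=16F$ and $m=\min\{K,\lceil1/a\rceil\}$. When $m=K$, the cost on $B^c$ is bounded as before. Otherwise it is at most $18a$, because $\int(\sqrt z-1)^2d\Pi\le2$.

It remains to bound $Z_k$ in this second case. For $k\le K-m$ we have $u_k\ge1$ everywhere. Now let $k=K-i$ with $0\le i\le m-1<1/a$. By (5) and Markov's inequality, the set $B'=B\cap\{\psi_K(z)\le a\}$ has $Q(B')\ge\frac14$. On $B'$, for $0\le l\le i$, (2) gives
$$\frac1{\psi_{K-l}(x)}\ge\frac1{\psi_K(x)}-\frac l2\ge\frac1{2a}.$$
Hence $u_{K-i}=z\exp\big(-\sum_{l<i}\psi_{K-l}(x)\big)\ge e^{-2}z$ on $B'$, and $Z_k\ge e^{-2}/4$.

**Step 3: normalization.** Put $dQ_k=u_k\,d\Pi/Z_k$. Then $Q_0=\Pi$, $Q_K=Q$, and
$$\int D(u_k,u_{k-1})\,d\Pi=Z_k\,\mathrm{KL}(Q_k\|Q_{k-1})+D(Z_k,Z_{k-1})\ge c\,\mathrm{KL}(Q_k\|Q_{k-1}).$$
Summing over $k$ gives a path with $L\le CF$. □

## B Proof of Theorem 2 and Corollary 1

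**Step 1: one good event.** Integrating the tail in (1) gives $\mathbb Ee^{M\Delta(\theta)^2/4}\le3$. By Fubini and Markov's inequality, with probability at least $1-\delta$,
$$\int e^{M\Delta^2/4}\,d\Pi\le3/\delta.\tag{6}$$
This event does not involve the path, and we work on it from now on. Let $t=2\sqrt{\ln(3/\delta)/M}$ and $Y=(|\Delta|-t)_+\in[0,1]$. Where $Y>0$ we have $\Delta^2\ge Y^2+t^2$. Therefore $\int e^{MY^2/4}d\Pi\le2$.

**Step 2: small density ratios.** We may assume $L<\infty$. Let $z=dQ_K/d\Pi$ and $S=\{z>4e^{MY^2/8}\}$. Since $Y\sqrt{M/2}\le1+MY^2/8\le e^{MY^2/8}$,
$$\int_{S^c}Y\,dQ_K\le4\sqrt{2/M}\int e^{MY^2/4}d\Pi\le8\sqrt{2/M}.$$

**Step 3: large density ratios.** On $S$ we have $\psi(z)\ge1+MY^2/8\ge Y\sqrt{M/2}$. As $K\ge2$, concavity and (3) give
$$\psi_K(z)\ge\frac Y{\sqrt2}\,\psi_{K-1}(\sqrt M)\ge\frac Y3\,\psi_{K-1}(M).$$
By (5) and Theorem 1, $\int_S\psi_K(z)\,dQ_K\le CL$. Thus $\int_SY\,dQ_K\le CL/\psi_{K-1}(M)$. Since $|\Delta|\le t+Y$, Theorem 2 follows.

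**The corollary.** The Donsker–Varadhan inequality states that $\mathbb E_\mu X\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^X$. Together with (6) and Jensen's inequality, it gives
$$\tfrac M4\,\mathrm{Gap}^2\le\mathrm{KL}(Q_K\|\Pi)+\ln(3/\delta).$$
Theorem 3 now yields Corollary 1. □

## C Proof of Theorem 3

### C.1 Setup and Cited Results

By affine invariance we may take $\Pi=N(0,I_d)$, and we may assume $\Lambda<\infty$. Write $H(\mu)=\mathrm{KL}(\mu\|\Pi)$, which is finite for log-concave $\mu$. Let $\Lambda_k=\sum_{i\le k}\ell_i$, and fix $\eta=10^{-5}$.

Let $C_P(Q)$ be the least constant such that $\mathrm{Var}_Q\phi\le C_P(Q)\,\mathbb E_Q|\nabla\phi|^2$ for all locally Lipschitz $\phi$. Let $\mathsf h(\mu,\nu)$ be the $L^2$ distance between the square roots of the densities. It is a metric, and $\mathsf h^2\le\mathrm{KL}$. We use five known results.

- **(F1)** For log-concave $Q$, $C_P(Q)\le C\|\mathrm{Cov}(Q)\|_{\rm op}$ (Bizeul et al., 2026, Thm. 1.1).
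- **(F2)** Let $q$ be a log-concave density on $\mathbb R$ with entropy $h(q)=-\int q\ln q$. Then $X=1-\ln q-h(q)$ satisfies $\mathbb E_qe^{\lambda X}\le1/(1-\lambda)$ for $0<\lambda<1$ (Fradelizi et al., 2016, Thm. 4.1).
- **(F3)** Such a density satisfies $\mathrm{Var}(q)\,\|q\|_\infty^2\le1$ (Lovász & Vempala, 2007, Lemma 5.5). Hence $\mathrm{Var}(q)\le e^{2h(q)}$.
- **(F4)** $W_2(Q,\mu)\le2\sup\{\int\phi\,d(\mu-Q):\phi\in C^1,\ \mathbb E_Q|\nabla\phi|^2\le1\}$ (Peyre, 2018, Thm. 1). By Cauchy–Schwarz, $W_2^2(Q,\mu)\le4C_P(Q)\,\chi^2(\mu\|Q)$.
- **(F5)** Let $\mu_0,\mu_1$ have densities $p_0,p_1$ and finite second moments, and let $T$ be the optimal map for quadratic cost. Put $T_t=(1-t)\,\mathrm{id}+tT$ and $\mu_t=(T_t)_\#\mu_0$. Then $W_2(\mu_0,\mu_t)=tW_2(\mu_0,\mu_1)$, and $\mu_t$ has a density with $p_t(T_tx)\le p_0(x)^{1-t}p_1(Tx)^t$ for $\mu_0$-almost every $x$ (McCann, 1997; Cordero-Erausquin et al., 2001).

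Two elementary estimates will recur. First, since $-y\ln y\le1$,
$$\mathbb E_\mu\Big(\ln\frac{d\mu}{d\nu}\Big)_+\le\mathrm{KL}(\mu\|\nu)+1.\tag{7}$$
Second, suppose that $\mathbb E_\nu e^{\lambda X}\le1/(1-\lambda)$ for $0<\lambda<1$, and that $\mathrm{KL}(\mu\|\nu)=\ell^2/2$. Then
$$\mathbb E_\mu X\le1+\ell+\ell^2/2\le e^\ell.\tag{8}$$
To see this, apply Donsker–Varadhan to $\lambda X$, use $-\ln(1-\lambda)\le\lambda+\frac{\lambda^2}{2(1-\lambda)}$, and let $\lambda\to\ell/(1+\ell)$.

### C.2 Growth of the Poincaré Constant

**Lemma 1.** There is a universal $C_0\ge1$ such that $C_P(Q_k)\le C_0e^{2\Lambda_k}$ for all $k$.

*Proof.* Fix a unit vector, and let $q_k$ be the marginal density of $Q_k$ in that direction. It is log-concave by Prékopa's theorem. By data processing, $\mathrm{KL}(q_k\|q_{k-1})=\ell^2/2$ for some $\ell\le\ell_k$. By (F2) and (8),
$$h(q_k)+\ell^2/2=\mathbb E_{q_k}[-\ln q_{k-1}]\le h(q_{k-1})+\ell+\ell^2/2.$$
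Thus $h(q_k)\le\frac12\ln(2\pi e)+\Lambda_k$. By (F3), the variance in every direction is at most $2\pi e\cdot e^{2\Lambda_k}$. Now apply (F1). □

### C.3 Tails of the Log-Likelihood Ratio

For a function $\rho\ge0$, let $\rho^*$ be the nonincreasing function on $(0,1)$ whose law under Lebesgue measure is the law of $\rho$ under $Q$.

**Lemma 2.** Let $Q$ be log-concave with $C_P(Q)\le s^2$, where $s\ge1$. Put $f=\ln(dQ/d\Pi)$ and $H=H(Q)$. For a universal $C_1$, the function
$$w(v)=e^\eta H\ln(1/v)+C_1s^2\ln^2(e/v)$$
satisfies
$$\int f_+\,\rho\,dQ\le\int_0^1w\,\rho^*\,dv\qquad\text{for every measurable }\rho\ge0.\tag{9}$$
Moreover, $\sqrt{\mathrm{Var}_Q(f_+)}\le1.1H+Cs^2$.

*Proof.* **Step 1: transport toward an event.** Let $q$ be the Lebesgue density of $Q$, and let $A$ be an event with $Q(A)=e^{-E}$. Apply (F5) with $\mu_0=Q$, $\mu_1=Q(\cdot\mid A)$ and $t=\eta/(1+E)$. By log-concavity,
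$$p_t(T_tx)\le e^{tE}q(x)^{1-t}q(Tx)^t\le e^{tE}q(T_tx).$$
Hence $\mu_t\le e^{tE}Q$, and $\chi^2(\mu_t\|Q)\le e^{tE}-1\le1$. Write $W=W_2(Q,\mu_1)$. Then (F4) gives $tW=W_2(Q,\mu_t)\le2s$.

**Step 2: approximate concavity.** The function $f(x)-|x|^2/2$ is concave, so
$$f(T_tx)\ge(1-t)f(x)+tf(Tx)-\tfrac t2|x-Tx|^2.$$
Integrate against $Q$. Using $\mu_t\le e^{tE}Q$ and (7),
$$e^{tE}(H+1)\ge\int f\,d\mu_t\ge(1-t)H+t\,\mathbb E_{\mu_1}f-\tfrac t2W^2.$$
Since $e^{tE}-1\le tEe^\eta$, we obtain
$$\mathbb E_{\mu_1}f\le H+e^\eta EH+\frac2t+\frac{2s^2}{t^2}\le e^\eta(1+E)H+C_1s^2(1+E)^2.$$

**Step 3: rearrangement.** For $u=e^{-E}$ we have $\int_0^u\ln(1/v)\,dv=u(1+E)$ and $\int_0^u\ln^2(e/v)\,dv\ge u(1+E)^2$. Step 2 therefore gives $\int_Af\,dQ\le\int_0^{Q(A)}w$.

Apply this to $A\cap\{f>0\}$. Since $w\ge0$, the same bound holds for $\int_Af_+\,dQ$. Taking $A=\{\rho>y\}$ and integrating over $y>0$ proves (9).

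**Step 4: the variance.** Take $\rho=\min(f_+,m)$ in (9), apply Cauchy–Schwarz, and let $m\to\infty$. This gives $\|f_+\|_{L^2(Q)}\le\|w\|_2\le\sqrt2e^\eta H+b$, where $b=Cs^2$. As $\mathbb E_Qf_+\ge H$,
$$\mathrm{Var}_Q(f_+)\le(\sqrt2e^\eta H+b)^2-H^2\le(1.1H+2b)^2.\qquad\square$$

### C.4 Short and Long Moves

**Lemma 3.** Let $Q$ be log-concave with $C_P(Q)\le s^2$, where $s\ge1$. Let $\mu$ be any probability measure with a density and with $\mathsf h=\mathsf h(Q,\mu)\le1$. Then
$$H(\mu)\ge(1-2.2\,\mathsf h-\mathsf h^2)\,H(Q)-Cs^2.$$

*Proof.* We may assume $H(\mu)<\infty$. Let $g=(\ln dQ/d\Pi)_+$ and $\bar g=\mathbb E_Qg\ge H(Q)$. Since $\mathbb E_\Pi e^g\le2$, Donsker–Varadhan gives $\mathbb E_\mu g\le H(\mu)+\ln2$.

Let $q,p$ be the densities of $Q,\mu$, and put $\xi=\sqrt q-\sqrt p$. Then $q-p=2\sqrt q\,\xi-\xi^2$. Because $g\ge0$,
$$\bar g-\mathbb E_\mu g=\int(g-\bar g)(2\sqrt q\,\xi-\xi^2)\le2\,\mathsf h\sqrt{\mathrm{Var}_Qg}+\mathsf h^2\bar g.$$
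The variance bound of Lemma 2 completes the proof. □

**Lemma 4.** Let $Q,Q'$ be log-concave with $C_P(Q)\le s^2$ and $C_P(Q')\le s'^2$, where $s,s'\ge1$. If $\ell=\sqrt{2\,\mathrm{KL}(Q'\|Q)}\ge0.1$, then
$$H(Q')\le e^{1.8\ell}H(Q)+C\big(s^2e^{2\ell}+s'^2\big).$$

*Proof.* **Step 1: truncation.** Let $\kappa=\ell^2/2$ and $E=(\kappa+1)/\eta$. Put $B=\{\ln(dQ'/dQ)\le E\}$ and $\mu=Q'(\cdot\mid B)$. By (7) and Markov's inequality, $Q'(B)\ge1-\eta$. Hence $\mathsf h(Q',\mu)^2=2-2\sqrt{Q'(B)}\le2\eta$, and Lemma 3 gives
$$H(\mu)\ge0.99\,H(Q')-Cs'^2.\tag{10}$$

**Step 2: comparison with $Q$.** Conditioning on $B$ cannot increase the mean of $\ln(dQ'/dQ)$. Thus
$$\kappa':=\mathrm{KL}(\mu\|Q)\le\kappa-\ln(1-\eta)\le\kappa+2\eta.$$
The density $\rho=d\mu/dQ$ is at most $m=2e^E$. So $\rho^*$ is a probability density on $(0,1)$, bounded by $m$, whose divergence from the uniform law is $\kappa'$. Under the uniform law, $\ln(1/v)$ is standard exponential, and (8) gives
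$$\int_0^1\rho^*\ln(1/v)\,dv\le e^{\sqrt{2\kappa'}}\le e^{\ell+2\sqrt\eta}.$$
The bound $\rho^*\le m$ gives
$$\int_0^1\rho^*\ln^2(e/v)\,dv\le m\int_0^{1/m}\ln^2(e/v)\,dv\le C(1+\kappa)^2\le Ce^{2\ell}.$$
Now $H(\mu)=\kappa'+\mathbb E_\mu\ln(dQ/d\Pi)$, so (9) yields $H(\mu)\le1.01\,e^\ell H(Q)+Cs^2e^{2\ell}$. Combine this with (10), noting that $1.01/0.99\le e^{0.08}\le e^{0.8\ell}$. □

### C.5 Summing Along the Path

Partition the steps into consecutive blocks, working from left to right. If the next step has $\ell_k>0.1$, it forms a *long* block by itself. Otherwise, take the maximal run of steps with total length at most $0.1$, and call it a *short* block. Any two consecutive blocks then have total length greater than $0.1$.

Let $0=k_0<\dots<k_n=K$ be the endpoints of the blocks. We claim that block $i$, of length $\ell=\Lambda_{k_i}-\Lambda_{k_{i-1}}$, satisfies
$$H(Q_{k_i})\le e^{1.8\ell}H(Q_{k_{i-1}})+Ce^{2\Lambda_{k_i}}.\tag{11}$$
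For a long block, this follows from Lemmas 1 and 4. For a short block, the triangle inequality gives $\mathsf h:=\mathsf h(Q_{k_i},Q_{k_{i-1}})\le\ell/\sqrt2$. Hence
$$1-2.2\,\mathsf h-\mathsf h^2\ge1-1.61\ell\ge e^{-1.8\ell}\qquad(0\le\ell\le0.1).$$
The last inequality holds at both endpoints, and so on the whole interval by convexity. Lemmas 1 and 3 now give (11).

Iterate (11), starting from $H(Q_0)=0$. Since $\Lambda-\Lambda_{k_{n-i}}\ge0.1\lfloor i/2\rfloor$,
$$H(Q_K)\le Ce^{2\Lambda}\sum_{i=1}^ne^{-0.2(\Lambda-\Lambda_{k_i})}\le Ce^{2\Lambda}\sum_{i\ge0}e^{-0.02\lfloor i/2\rfloor}\le Ce^{2\Lambda}.\qquad\square$$

## D Proof of Theorem 4

### D.1 Problem Setting

Each group draws a prompt $x_g$ uniformly from $\{1,\dots,M\}$ and samples two one-token responses $a_1,a_2\in\{\pm1\}$. The rewards $R_1,R_2$ are fair bits, independent of each other and of everything else. With $b=\varepsilon/3$, let
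$$\pi_\theta(a\mid x)=\tfrac12\big(1+b\,a\tanh\theta_x\big),\qquad \theta\in\mathbb R^M,\qquad \Pi=N(0,I_M).$$
All importance ratios lie in $[\frac{1-b}{1+b},\frac{1+b}{1-b}]\subset[1-\varepsilon,1+\varepsilon]$, so clipping is inactive. Therefore $\widehat J_g=\frac14(R_1-R_2)(r_1-r_2)$ and $\widetilde J_g=0$, and Assumption 1 holds.

The learner keeps $Q_0=\dots=Q_{j-1}=\Pi$. The first $m=\alpha M$ groups are then collected at $\theta_{\rm old}=0$. For these groups,
$$\widehat J_g(\theta)=\tfrac b2\,\xi_g\tanh\theta_{x_g},\qquad \xi_g=\tfrac12(R_1-R_2)(a_1-a_2).$$
Here $\xi_g$ equals $\pm1$ with probability $\frac18$ each, and is $0$ otherwise.

Let $S_x=\sum_{g\le m:\,x_g=x}\xi_g$, and let $\sigma_x$ be its sign, with $\sigma_x=1$ when $S_x=0$. Considering the event that exactly one term of $S_x$ is nonzero gives
$$\mathbb E|S_x|\ge\frac m{4M}\Big(1-\frac1{4M}\Big)^{m-1}\ge\frac{3\alpha}{16}.\tag{12}$$
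The remaining $n=K-j+1$ steps of the path will depend only on $\sigma$. Later groups have conditional mean zero, so Jensen's inequality gives
$$\mathbb E\,\mathrm{Gap}\ge\frac b{2M}\,\mathbb E|X|,\qquad X=\sum_xS_x\tanh\theta_x,\quad\theta\sim Q_K.\tag{13}$$

### D.2 The Constant Path

Suppose $Q_K=\Pi$. Given $\theta$, the variable $X$ is a sum of $m$ independent symmetric terms bounded by one. Thus $\mathbb EX^2=cm$ and $\mathbb EX^4\le3m^2$. Hölder's inequality gives
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge c\sqrt m.$$
So a path of length zero already has $\mathbb E\,\mathrm{Gap}\ge c\varepsilon\alpha/\sqrt M$.

### D.3 Arbitrary Posteriors

Let $O=\{\theta:\sigma_x\theta_x>0\text{ for all }x\}$, so that $\Pi(O)=2^{-M}$. Take the endpoint $Q_K=(1-p)\Pi+p\,\Pi(\cdot\mid O)$. Its density satisfies $z\le2^M$ and
$$\int(\sqrt z-1)^2d\Pi\le\int|z-1|\,d\Pi\le2p.$$
Since $\psi(2^M)\le M$ for $M\ge2$, we get $F_n\le2p\,\psi_{K-j}(M)$. Choose $p=\min\{1,cL/\psi_{K-j}(M)\}$ with $c$ small enough. Appendix A.3 then provides an $n$-step path to $Q_K$ of length at most $L$.

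For every $x$ we have $\mathbb E_{Q_K}[\sigma_x\tanh\theta_x]=p\,\mathbb E\tanh|Z|$, where $Z$ is standard normal. By (12) and (13), $\mathbb E\,\mathrm{Gap}\ge c\varepsilon\alpha p$. The better of this path and the constant path proves (a).

### D.4 Log-Concave Posteriors

Let $u=\sigma/\sqrt M$, and let $Z^\perp$ be standard Gaussian on $u^\perp$. We use posteriors that are laws of $Yu+Z^\perp$, where $Y$ is an independent log-concave real variable. These are log-concave, and their divergences equal those between the laws of $Y$. Put $\lambda=\sqrt{2L/n}\le1$. It suffices that each step has divergence at most $\lambda^2/2$.

**Step 1: from Gaussian to Laplace.** For $0\le\tau\le1$, let $\nu_\tau\propto\exp\big(-(1-\tau)y^2/2-\tau|y|\big)$. This is an exponential family with statistic $y^2/2-|y|$. All its densities are at most $Ce^{-|y|}$, so the variance of the statistic is at most a universal constant $v^2$. Hence $\mathrm{KL}(\nu_{\tau'}\|\nu_\tau)\le v^2(\tau'-\tau)^2/2$. We therefore reach the Laplace law of scale one in $n_1=\lceil v/\lambda\rceil$ steps.

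If $n\lambda<v+1$, the constant path already proves (b). So assume $n\lambda\ge v+1$, which implies $n\ge n_1$.

**Step 2: dilation.** In each remaining step, multiply the scale by $e^t$, where $t=\lambda e^{-\lambda/2}\ge\lambda-\lambda^2/2$. The divergence of such a step is $e^t-1-t\le t^2e^t/2\le\lambda^2/2$. The final scale $s\ge1$ satisfies
$$\ln s=(n-n_1)t\ge n\lambda-(v+1)-L,\qquad\text{so}\qquad s\ge c\,e^{\sqrt{2nL}}.$$
Consequently
$$\mathrm{KL}(Q_K\|\Pi)=s^2-1-\ln(2s)+\tfrac12\ln(2\pi)\ge c\,s^2\ge c\,e^{2n\lambda}.$$
Since $\Lambda\le n\lambda$, this proves the sharpness of Theorem 3.

**Step 3: the gap.** Under $Q_K$ we have $\sigma_x\theta_x=Y/\sqrt M+\zeta$, where $\zeta\sim N(0,1-1/M)$ is independent of $Y$. The function $y\mapsto\mathbb E\tanh(y+\zeta)$ is odd and increasing, and its derivative is at least a universal constant on $[0,1]$. Also $\mathbb P(|Y|\ge s)=1/e$. Therefore
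$$\mathbb E_{Q_K}\big[\mathrm{sign}(Y)\,\sigma_x\tanh\theta_x\big]\ge c\,\mathbb E\min\{1,|Y|/\sqrt M\}\ge c\min\{1,s/\sqrt M\}.$$
Use $|X|\ge\mathrm{sign}(Y)X$ in (13), together with (12). This gives $\mathbb E\,\mathrm{Gap}\ge c\varepsilon\alpha\min\{1,s/\sqrt M\}$, which proves (b). □
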